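# Randomization Inference Tests for Nonlinear Formula Instruments When Only the Mean of the Shocks Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference on a constant treatment effect when the instrument is a known nonlinear function of exogenous shocks. Existing tests need the distribution of the shocks, or a symmetry of it, and can fail in large samples if that information is wrong. We convert a smooth formula into a shift-share instrument whose shares leave out the own shock, and we test by changing signs. The test is exact under symmetric shocks. With a vanishing margin added to its critical value, it is also asymptotically valid whenever each shock has mean zero given the others. This requires moment bounds, bounded errors, no dominant shock, and little curvature in each single shock. It requires neither independence nor asymptotic normality. If shocks are also independent and a nondegeneracy condition holds, the test is asymptotically equivalent to the randomization test that knows their distribution. For formulas that depend on a fixed number of shocks, we derive the exact loss of local power from not knowing the distribution, in a benchmark with normal errors and bounded overlap.

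## 1 Introduction

Formula instruments combine a common set of shocks with predetermined measures of exposure through a known function. Shift-share instruments are the linear case. Nonlinear cases include squares and interactions of shift-share variables, market access, and model-implied spillovers. See Borusyak and Hull (2023) (henceforth, BH) and the review by Borusyak et al. (2024).

The two cases rest on different assumptions. In the linear case, Adão et al. (2019) (henceforth, AKM) and Borusyak et al. (2022) need only a model for the mean of many independent shocks. In the nonlinear case, BH recenter the formula by its expectation and use randomization inference (RI). Both steps require the distribution of the shocks, or an invariance such as exchangeability or symmetry. Sheng and Torgovitsky (2026) develop a sensitivity analysis for this assumption.

Alvarez et al. (2022) (henceforth, AFO) show that, in the linear case, a studentized RI test is exact if the assumed distribution is right and asymptotically valid if it is wrong. They restrict attention to that case because many of the settings in BH lack an asymptotic theory. Nonlinear formulas in fact raise two obstacles. The statistic need not be asymptotically normal. More seriously, a wrong distribution can move its center by arbitrarily many standard deviations. Linearizing the formula avoids both obstacles, but discards the nonlinear variation.

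In this paper, we remove both obstacles for a broad class of nonlinear formulas, and we measure what is lost outside it. We construct an instrument that is exactly valid whenever each shock has mean zero given the others, and we pair it with a sign-change test. There are three main results.

1. **Validity.** The test is exact under symmetric shocks. For skewed, heteroskedastic and dependent shocks with ten moments, we bound its over-rejection in finite samples, after adding a small margin to the critical value (Proposition 2). The bound vanishes if no shock dominates the sample and the formula is nearly linear in each shock taken alone. The formula may be far from linear in the shocks jointly.
2. **No asymptotic cost.** Under the same conditions, with independent shocks and a continuous limiting distribution, our p-value is asymptotically equal to that of the BH test that knows the true distribution. This holds under the null and under local alternatives (Proposition 3).
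3. **The cost otherwise.** For a formula of a fixed number of shocks, we find the best local power of any test that is valid for unknown mean-zero shocks, in a benchmark with normal errors and bounded overlap (Proposition 4). For a non-affine function of one shift-share index of normal shocks, the loss vanishes if and only if the largest exposure does. This is the curvature condition behind the first two results.

We assume throughout that the mean of the shocks is known and that the treatment effect is constant. In particular, we do not extend the results of AFO on heterogeneous effects.

Our approach draws on several literatures. Randomization tests that stay asymptotically valid when their invariance assumption fails are studied by Janssen (1997), Chung and Romano (2013) and Toulis (2019). Dehling and Mikosch (1994) use random multipliers for degenerate U-statistics. Our proof is an invariance argument in the spirit of Chatterjee (2006) and Mossel et al. (2010), who compare distributions without passing through a normal limit. For linear statistics, Comets and Janžura (1998) show that conditional centering can replace independence. Our shares adapt Owen's (1972) formula for the Shapley value, and Proposition 1 is a version of Hoeffding's (1977) description of unbiased estimators of zero. Recent standard errors for complex designs, such as those of Klosin and Roth (2026), take the design as known.

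## 2 Main results

### 2.1 Setting

We observe outcomes $Y_i$ and treatments $X_i$ satisfying

$$Y_i=\beta X_i+\epsilon_i,\qquad i=1,\dots,N,$$

together with shocks $g\in\mathbb R^J$. Except in Section 2.3, we condition on the errors and treat them as nonrandom, so their spatial correlation is unrestricted. The treatments are random and may be endogenous. Each unit has a known formula $f_i:\mathbb R^J\to\mathbb R$, which incorporates its exposures. The instrument of BH is $f_i(g)-\mu_i$, where $\mu_i=\mathbb E[f_i(g)]$.

**Assumption 1 (Shock exogeneity).** For every $j$, $\mathbb E[g_j\mid g_{-j}]=0$ and $\mathbb E[g_j^{10}]\le 1$.

A known nonzero mean can be subtracted, and the value of the moment bound is a choice of units. The assumption holds for independent mean-zero shocks with ten bounded moments. It also allows, for example, common volatility factors. It does not determine $\mu_i$, so we first ask which instruments remain valid.

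**Proposition 1.** *A function $z:\mathbb R^J\to\mathbb R$ satisfies $\mathbb E[z(g)]=0$ for all independent, finitely supported, mean-zero shocks if and only if $z(x)=\sum_j s_j(x)x_j$, where $s_j$ does not depend on $x_j$. In that case $\mathbb E[z(g)]=0$ under Assumption 1, provided each summand is integrable.*

All proofs are in Appendix A.1. Proposition 1 says that a robust instrument must be a shift-share instrument, but that the share of one shock may depend on all the other shocks. We use this freedom as follows.

Until Section 2.3, let each $f_i$ be four times continuously differentiable. Write $x^{(j)}$ for $x$ with its $j$-th entry set to zero, and $\odot$ for the entrywise product. Let $\eta\in\{-1,1\}^J$ be drawn by taking $t$ uniform on $[0,1]$ and then independent signs with mean $t$. Define

$$s_{ij}(x)=\mathbb E_\eta\big[(\partial_jf_i)(\eta\odot x^{(j)})\big],\qquad z_i(x)=\sum_{j=1}^J s_{ij}(x)\,x_j,\qquad Z_i=z_i(g).\tag{1}$$

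The shares use no information about the distribution of $g$. They can be approximated by simulation, but our results treat them as computed exactly. If $f_i(x)=s_i'x$, then $Z_i=s_i'g$. If $f_i(x)=(s_i'x)^k$ with $k=2$ or $k=3$, then $Z_i=(s_i'g)^k-\sum_j(s_{ij}g_j)^k$.

We measure sensitivity to individual shocks as follows. Let $\|\cdot\|_p$ be the $L^p$ norm. For a function $G$, put $\|G\|_*=\sup_{\theta\in[-1,1]^J}\|G(\theta\odot g)\|_{10}$, which is at most $\sup|G|$. Define

$$a_j(G)=\|\partial_jG\|_*,\qquad c_j(G)=\|\partial_j^2G\|_*+\sum_{k\ne j}\|\partial_j\partial_k^3G\|_* .$$

We call $a_j$ the influence of shock $j$ and $c_j$ its curvature, and we write $|a|$ and $|c|$ for their Euclidean norms. The cross derivatives $\partial_j\partial_kG$ do not enter.

### 2.2 Randomization inference with formula instruments

#### 2.2.1 Finite-sample results

Consider testing $\beta=b$ against one-sided alternatives. A two-sided test combines the two one-sided tests at level $\alpha/2$. Fix a nonrandom margin $m\ge0$.

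**Algorithm 1**

1. Compute $e_i=Y_i-bX_i$ and define $W_b(x)=\sum_ie_iz_i(x)$.
2. For $l=1,\dots,L$, draw $\kappa_l$ uniformly from $\{-1,1\}^J$ and compute $W_b(\kappa_l\odot g)$, recomputing the shares.
3. Reject if $\big(1+\#\{l:W_b(\kappa_l\odot g)\ge W_b(g)-m\}\big)/(L+1)\le\alpha$.

As $L\to\infty$, this p-value converges to

$$\hat p(m)=\mathbb P_\kappa\big[W_b(\kappa\odot g)\ge W_b(g)-m\big].$$

For linear formulas and $m=0$, this is the sign-change test of AFO, since their null-imposed studentization does not change with the signs. Let $T=\sum_i\epsilon_if_i$.

**Proposition 2.** *Suppose that $\beta=b$.*

*(i) If the distribution of $g$ is invariant to all sign changes, Algorithm 1 has level $\alpha$ for every $L$ and $m$.*

*(ii) Suppose instead that Assumption 1 holds. Take a finite $\omega>0$ with $\omega\ge|a(T)|$, and let $\Delta=(\max_ja_j(T)+|c(T)|)/\omega$. There is an absolute constant $C$ such that, for all $\alpha\in(0,1)$ and $h\in(0,1]$,*

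$$\mathbb P[\hat p(h\omega)\le\alpha]\le\alpha+C\,(\Delta/h^4)^{2/5}.$$

Part (i) is standard. Part (ii) holds for every $N$ and $J$, and it places no restriction on the shape of the distribution of the statistic. We have not optimized the constant or the exponents.

**Remark 1 (The existing tests can fail).** Give each unit its own set $A_i$ of $d$ shocks, and let $f_i(x)=(d^{-1/2}\sum_{j\in A_i}x_j)^3$ and $\epsilon_i=(-1)^i$. Let all shocks be independent, with those in $A_i$ distributed as $\epsilon_i\xi$. Here $|\xi|\le1$, $\mathbb E\xi=0$ and $\mathbb E\xi^3>0$. Then $T(g)$ has mean $Nd^{-1/2}\mathbb E\xi^3$ and variance $O(N)$. Under sign changes, or under iid mean-zero normal shocks, the simulated $T$ has mean zero and second moment $O(N)$. If $N/d\to\infty$, the BH test based on either choice rejects a true null with probability tending to one. This is a bias, so no consistent variance estimator removes it. The results below cover this example whenever $d\to\infty$.

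#### 2.2.2 Asymptotic results

We now let $J\to\infty$. All other objects may depend on $J$, except for a constant $K\ge1$. The results are stated for $\hat p$, and they carry over to Algorithm 1 when $L\to\infty$.

**Assumption 2 (No dominant shock).** The errors satisfy $|\epsilon_i|\le K$. There are exposures $\lambda_{ij}\ge0$ with $\sum_j\lambda_{ij}^2\le1$, and numbers $\rho_J\ge0$, such that

$$a_j(f_i)\le K\lambda_{ij},\qquad c_j(f_i)\le K\rho_J\lambda_{ij}.$$

With $n_j=\sum_i\lambda_{ij}$ and $v_J=\sum_jn_j^2>0$,

$$\Delta_J:=\rho_J+\max_jn_j/\sqrt{v_J}\to0 .$$

For a shift-share instrument $\rho_J=0$, and we are left with the condition of AKM that no sector dominates. For a smooth function of finitely many shift-share indices, one can take $\rho_J=2\max_{ij}\lambda_{ij}$. Appendix A.2 verifies this and gives an example with a non-normal limit.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $\beta=b$.*

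*(i) If $h_J\to0$ and $\Delta_J/h_J^4\to0$, then $\limsup_J\mathbb P[\hat p(h_J\sqrt{v_J})\le\alpha]\le\alpha$.*

*(ii) Suppose that near-ties are negligible, in the sense that*
$$\lim_{h\downarrow0}\limsup_J\mathbb P\big[|W_b(\kappa\odot g)-W_b(g)|\le h\sqrt{v_J}\big]=0.$$
*Then no margin is needed, and $\mathbb P[\hat p(0)\le\alpha]\to\alpha$ for every $\alpha\in(0,1)$.*

Next, we compare our test with an oracle that knows the true distribution of the shocks and applies the test of BH. Let $g'$ be a copy of $g$ that is independent of the data. The oracle statistic and p-value are

$$W^o_b(x)=\sum_ie_i\,(f_i(x)-\mu_i),\qquad p^o=\mathbb P_{g'}\big[W^o_b(g')\ge W^o_b(g)\big].$$

**Proposition 3.** *Suppose that Assumptions 1 and 2 hold, the shocks are independent, and $\|X_i\|_4\le K$ for all $i$.*

*(i) For every $i$, $\|Z_i-(f_i(g)-\mu_i)\|_2\le2K\rho_J$.*

*(ii) If $N/\sum_iX_i(f_i(g)-\mu_i)=O_p(1)$, the IV estimators based on $Z_i$ and on $f_i(g)-\mu_i$ differ by $o_p(\sqrt{v_J}/N)$.*

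*(iii) Suppose that $\beta-b\to0$ and $|\beta-b|\le K\sqrt{v_J}/N$. Suppose also that every weak limit point of the law of $(T(g)-\mathbb ET(g))/\sqrt{v_J}$ is continuous. Then, for every margin $m_J=o(\sqrt{v_J})$, including zero,*

$$\hat p(m_J)-p^o\overset{p}{\to}0 .$$

The continuity condition takes the place of the usual requirement that the asymptotic variance be positive. Under these conditions, knowing the distribution of the shocks beyond its mean does not improve the BH procedure to first order.

**Remark 2 (Exactness under another design).** A researcher may prefer exactness under a specified distribution $H$ to exactness under symmetry. She can use $-\hat p(0)$ as the statistic in the BH test with design $H$, a form of prepivoting (Beran, 1987). If the conditions of Corollary 1(ii) hold under $H$, the simulated distribution of $\hat p(0)$ is asymptotically uniform under the null. The new p-value then differs from $\hat p(0)$ by $o(1)$.

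**Remark 3 (Nonsmooth formulas).** A threshold formula must be smoothed before applying (1). The results then apply to the smoothed formula, which serves as an instrument for the same $\beta$.

### 2.3 The cost of not knowing the distribution

When each unit depends nonlinearly on a few shocks, $\rho_J$ does not vanish. We now show that the resulting loss is unavoidable, and we compute it. No smoothness is needed here.

Fix integers $d$ and $\bar n$. Fix a law $H$ on $\mathbb R$ with mean zero, variance one and a finite fourth moment, and a nonzero $f\in L^4(H^d)$ with mean zero. Unit $i$ is exposed to a list $A_i$ of $d$ distinct shocks, each shock appears in at most $\bar n$ lists, and $X_i=f(g_{A_i})$. The errors are now iid $N(0,1)$, and $N\to\infty$. We compare the following distributions.

- Under the alternative $P_t$, with $t>0$, we have $\beta=b+t/\sqrt N$. The shocks are iid $H$ and independent of the errors.
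- Under any law in the null class $\mathcal P_0$, we have $\beta=b$. Conditional on the errors and on some latent variable, the shocks are independent with mean zero. Their densities with respect to $H$ lie between $1/2$ and $3/2$.

Fix $\alpha\in(0,1/2)$ and let $q_\alpha=\Phi^{-1}(1-\alpha)$. Call a sequence of tests $\varphi_N$ *robust* if $\limsup_N\sup_{P\in\mathcal P_0}\mathbb E_P\varphi_N\le\alpha$. Any test that has level $\alpha$ for all fixed errors and all such independent shocks is robust.

On $L^2(H^d)$, with norm $\|\cdot\|$, define the commuting orthogonal projections

$$Q_jG(x)=x_j\int y\,G(x_{-j},y)\,dH(y),\qquad\text{and let}\qquad \Pi=\prod_{j=1}^d(I-Q_j).$$

**Proposition 4.** *In this setting, the following hold under $P_t$.*

*(i) The BH test that knows $H$ has limiting power $\Phi(t\|f\|-q_\alpha)$.*

*(ii) Every robust sequence of tests satisfies $\limsup_N\mathbb E_{P_t}\varphi_N\le\Phi(t\|f-\Pi f\|-q_\alpha)$.*

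*(iii) Some robust sequence attains this bound. If $f\ne\Pi f$, it uses the instrument $(f-\Pi f)(g_{A_i})$.*

Not knowing the distribution is therefore equivalent to losing the fraction $\pi=\|\Pi f\|^2/\|f\|^2$ of the sample.

**Corollary 2.** *Let $H=N(0,1)$ and $f(x)=\phi(\lambda'x)$ with $\sum_j\lambda_j^2=1$. Here $\phi\in L^4(H)$ is a fixed, non-affine, mean-zero function with orthonormal Hermite coefficients $\phi_k$. Let $p_k$ be the probability that no index appears exactly once in $k$ independent draws from the distribution $(\lambda_1^2,\dots,\lambda_d^2)$. Then*

$$\pi=\frac{\sum_{k\ge2}\phi_k^2\,p_k}{\sum_{k\ge1}\phi_k^2}>0 .$$

*Along any sequence of exposure vectors, $\pi\to0$ if and only if $\max_j|\lambda_j|\to0$.*

For the centered square of a shift-share variable, the loss is $\sum_j\lambda_j^4$, the Herfindahl index of the variance shares.

## 3 Conclusions

Nonlinear formula instruments are usually thought to require the full distribution of the shocks, while shift-share instruments require only the mean. With constant effects, we find that the dividing line is curvature in individual shocks. When a smooth formula has little of it and no shock dominates, the mean is enough. One test is then exact under symmetry and asymptotically valid under conditional centering. With independent shocks and a continuous limit, it also matches the test that knows the design. When a formula depends on few shocks, Proposition 4 gives the exact cost in a normal benchmark. Unknown means and heterogeneous effects remain open for our test.

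## A Appendix

### A.1 Proof of main results

#### A.1.1 Proof of Proposition 1

If $s_j$ does not depend on $x_j$, conditioning on $g_{-j}$ gives $\mathbb E[s_j(g)g_j]=0$. This proves sufficiency and the last claim.

For necessity, let $U_jG(x)=x_j[G(x_{-j},1)-G(x_{-j},-1)]/2$. Telescoping gives

$$z=\prod_j(I-U_j)z+\sum_jU_j\prod_{k<j}(I-U_k)z .$$

The sum has the required form. The first term, at $x$, is the integral of $z$ against $\bigotimes_j\nu_j$, where $\nu_j=\delta_{x_j}-x_j(\delta_1-\delta_{-1})/2$.

Each $\nu_j$ has first moment zero, so its positive and negative parts have a common first moment $r_j$. Adding $\delta_{-r_j}$ to both parts writes $\nu_j$ as a linear combination of two finitely supported mean-zero probability measures. The first term is thus a linear combination of expectations that vanish by hypothesis. ∎

#### A.1.2 Two lemmas

We drop the symbol $\odot$ and write $x^{[j]}$ for $x$ with the sign of $x_j$ reversed. For a function $G$, let $\bar G(x)=\mathbb E_\kappa G(\kappa x)$ and

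$$\nabla_jG(x)=G(x)-G(x^{(j)}),\qquad D_jG(x)=\tfrac12\big[G(x)-G(x^{[j]})\big],$$
$$R_jG(x)=D_jG(x)-x_j(\partial_jG)(x^{(j)}).$$

The polynomial $t\mapsto\mathbb E[G(\eta x)\mid t]$ equals $\bar G(x)$ at $0$ and $G(x)$ at $1$. Its derivative is $\sum_j\mathbb E[\eta_j(D_jG)(\eta x)\mid t]$. Hence, for any $G$,

$$G(x)-\bar G(x)=\mathbb E_\eta\sum_j\eta_j(D_jG)(\eta x).\tag{2}$$

In this subsection, Assumption 1 holds and $T$ is any $C^4$ function with finite $a_j=a_j(T)$ and $c_j=c_j(T)$. Let

$$w_j(x)=\mathbb E_\eta(\partial_jT)(\eta x^{(j)}),\qquad W=\sum_jx_jw_j,\qquad B=T-W.$$

When $T=f_i$, the function $W$ is $z_i$. By (2),

$$B(x)=\bar T(x)+\mathbb E_\eta\sum_k\eta_k(R_kT)(\eta x).\tag{3}$$

Norms and expectations below are evaluated at $x=\theta g$, for an arbitrary fixed $\theta\in[-1,1]^J$. All bounds are uniform in $\theta$. We use two facts repeatedly.

- **Centering.** $\mathbb E[x_jG(x^{(j)})]=0$ whenever the product is integrable.
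- **Taylor bounds.** By Taylor's formula with integral remainder, $\nabla_jG$ and $D_jG$ equal $x_j$ times an average of $\partial_jG$. Similarly, $R_jG$ equals $x_j^3/6$ times an average of $\partial_j^3G$. These averages are over points that are again of the form $\theta'g$, so Minkowski's inequality applies. By Hölder's inequality, the $L^{10/k}$ norm of a product of $k$ factors is at most the product of their $L^{10}$ norms.

Let $y_j=x_j(\partial_jT)(x^{(j)})$, so that $\|y_j\|_5\le a_j$.

**Lemma 1.**

*(a) $\|\nabla_jB\|_2\le2c_j$, $\ \|\nabla_jW-y_j\|_2\le3c_j$, and $\|R_jW\|_2\le6c_j$.*

*(b) For any signs $\sigma_j$, $\sum_j\sigma_jR_jW=\sum_kx_kq_k$, where $q_k$ does not depend on $x_k$ and $\|x_kq_k\|_2\le c_k$.*

*(c) $\mathbb EW=0$ and $\mathbb EW^2\le\sum_ja_j(a_j+3c_j)$.*

**Proof.** (a) Let $\xi_j=\nabla_j\partial_jT$, so that $\|\xi_j\|_5\le\|\partial_j^2T\|_*$. Direct differentiation gives

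$$\partial_j\bar T(x)=\mathbb E_\kappa[\kappa_j\xi_j(\kappa x)],\qquad \partial_jR_jT(x)=\tfrac12\big[\xi_j(x)+\xi_j(x^{[j]})\big].$$

For $k\ne j$, we have $\partial_jR_kT=R_k\partial_jT$, whose $L^{5/2}$ norm is at most $\|\partial_j\partial_k^3T\|_*/6$. By (3), $\|\partial_jB\|_{5/2}\le2c_j$. It follows that

$$\partial_jW(x)=(\partial_jT)(x^{(j)})+\zeta_j(x),\qquad\|\zeta_j\|_{5/2}\le3c_j,$$

where $\zeta_j=\xi_j-\partial_jB$. Now $\nabla_jB$ is $x_j$ times an average of $\partial_jB$. Also, $\nabla_jW-y_j$ is $x_j$ times an average of $\zeta_j$, and $R_jW$ is $x_j$ times a difference of two such averages. The three bounds follow.

(b) We have $R_k(x_kw_k)=0$, and $R_j(x_kw_k)=x_kR_jw_k$ for $j\ne k$. So take $q_k=\sum_{j\ne k}\sigma_jR_jw_k$. The Taylor bound gives $\|x_kR_jw_k\|_2\le\|\partial_k\partial_j^3T\|_*/6$.

(c) By centering, $\mathbb EW=0$ and $\mathbb EW^2=\sum_j\mathbb E[x_jw_j\nabla_jW]$. Use $\|x_jw_j\|_2\le a_j$ and part (a). ∎

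The next lemma is the invariance principle. It compares $W$ with its sign-change distribution, allowing for a weight that depends on the magnitudes of the shocks.

**Lemma 2.** *Let $u:\mathbb R\to\mathbb R$ be bounded, with three bounded continuous derivatives, and let $M(x)=\mathbb E_\kappa u(W(\kappa x))$. With $C$ depending only on the bounds for $u$ and its derivatives, the following hold.*

*(a) $\|\nabla_jM\|_2\le C(a_j^2+c_j)$.*

*(b) If $V$ is invariant to sign changes, $|V|\le1$, and $\|\nabla_jV\|_2\le\gamma_j$ for all $\theta$, then*

$$\big|\mathbb E\big[V(g)\{u(W(g))-M(g)\}\big]\big|\le C\sum_j\big[a_j^3+(a_j+c_j)(c_j+\gamma_j)\big].$$

**Proof.** Put $W_j=W(x^{(j)})$. By Lemma 1(a), $W=W_j+y_j+r_j$ with $\|r_j\|_2\le3c_j$.

(a) We have $u(W)-u(W_j)=u'(W_j)y_j+O(y_j^2+|r_j|)$. The first term is odd in $x_j$, so it vanishes on averaging over $\kappa$. The remainder has $L^2$ norm at most $C(a_j^2+c_j)$.

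(b) Apply (2) to $G=Vu(W)$, for which $\bar G=VM$ and $D_jG=VD_ju(W)$. It suffices to bound $\sum_j\sigma_j\mathbb E[VD_ju(W)]$ at $x=\sigma g$, for each fixed sign vector $\sigma$.

Expanding first in $r_j$ and then in $y_j$,

$$u(W)=u(W_j)+u'(W_j)\nabla_jW+\tfrac12u''(W_j)y_j^2+O\big(|y_j|^3+|y_jr_j|+r_j^2\big).$$

The first and third terms are even in $x_j$. Taking odd parts,

$$D_ju(W)=u'(W_j)\,x_j(\partial_jW)(x^{(j)})+u'(W_j)R_jW+\text{remainder},\tag{4}$$

where the remainder has $L^1$ norm at most $C(a_j^3+a_jc_j+c_j^2)$. We multiply (4) by $V$ and treat its two main terms in turn.

In the first term, $x_j(\partial_jW)(x^{(j)})=D_jW-R_jW$ has $L^2$ norm at most $C(a_j+c_j)$. Replacing $V(x)$ by $V(x^{(j)})$ changes the expectation by at most $C(a_j+c_j)\gamma_j$. After this replacement the expectation is zero, by centering.

In the second term, replacing $u'(W_j)$ by $u'(W)$ changes the expectation by at most $C\|\nabla_jW\|_2\|R_jW\|_2\le C(a_j+c_j)c_j$. We then sum over $j$ *before* taking absolute values. By Lemma 1(b) and centering,

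$$\mathbb E\Big[Vu'(W)\sum_j\sigma_jR_jW\Big]=\sum_k\mathbb E\big[x_kq_k\,\nabla_k\{Vu'(W)\}\big].$$

This is at most $C\sum_kc_k(\gamma_k+a_k+c_k)$ in absolute value. Adding the bounds proves (b). ∎

#### A.1.3 Proof of Proposition 2

Under the null, $W_b$ is the nonrandom function $W$ associated with $T=\sum_i\epsilon_if_i$.

(i) The vectors $g,\kappa_1g,\dots,\kappa_Lg$ are exchangeable, so the p-value with $m=0$ is valid. A positive margin can only increase it.

(ii) Let $\delta=(\Delta/h^4)^{2/5}$. We may assume $0<\delta\le1$, and hence $\Delta\le1$; the other cases are trivial. Rescale $T$ so that the margin $h\omega$ equals $2$. Then $\omega=2/h\ge2$, and $\Delta$ is unchanged. By Lemma 1(c), $\mathbb EW^2\le4\omega^2$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\psi$ equal $1$ on $(-\infty,\alpha]$ and $0$ on $[\alpha+\delta,\infty)$, and be linear in between. Put $k=1+\lceil\omega\delta^{-1/2}\rceil$. For integers $-k\le l\le k$, define

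$$u_l(w)=\chi(w-l),\qquad M_l(x)=\mathbb E_\kappa u_l(W(\kappa x)),\qquad V_l=\psi(M_l)-\psi(M_{l-1}),$$

with the convention $\psi(M_{-k-1})=0$. Since $M_l$ is nonincreasing in $l$, we have $V_l\ge0$ and $\sum_lV_l\le1$. Moreover, $V_l>0$ implies $M_l<\alpha+\delta$. Therefore $\sum_lV_lM_l\le\alpha+\delta$.

By Lemma 2(a), $\|\nabla_jV_l\|_2\le C(a_j^2+c_j)/\delta$. Since $|a|\le\omega$ and $\max_ja_j+|c|=\Delta\omega$, Lemma 2(b) gives

$$|\mathbb E[V_l(u_l(W)-M_l)]|\le C\Delta\omega^3/\delta .$$

Hence $\varphi=\sum_lV_lu_l(W)$ satisfies $\mathbb E\varphi\le\alpha+\delta+Ck\Delta\omega^3/\delta$.

Suppose now that $\hat p(2)\le\alpha$ and $|W(g)|\le k-1$. Take $l=\lfloor W(g)\rfloor-1$. Then $l>W(g)-2$, so $M_l\le\hat p(2)\le\alpha$ and $\psi(M_l)=1$. Also, $u_{l'}(W(g))=1$ for all $l'\le l$. Thus $\varphi\ge\sum_{l'\le l}V_{l'}=1$.

By Chebyshev's inequality, $\mathbb P[|W|>k-1]\le4\delta$. Since $k\le3\omega\delta^{-1/2}$,

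$$\mathbb P[\hat p(2)\le\alpha]\le\alpha+5\delta+C\Delta\omega^4\delta^{-3/2}\le\alpha+C\delta .\qquad∎$$

#### A.1.4 Proof of Corollary 1

Assumption 2 gives $a_j(T)\le K^2n_j$ and $c_j(T)\le K^2\rho_Jn_j$. So Proposition 2 applies with $\omega=K^2\sqrt{v_J}$ and $\Delta\le\Delta_J$. This proves (i).

For (ii), fix a small $h$, and let $m=h\sqrt{v_J}$ and $r=\mathbb P_\kappa[|W(\kappa g)-W(g)|\le m]$. Let $\hat p^-(m)$ be the p-value for $-T$. Then $\hat p(m)\le\hat p(0)+r$ and $\hat p^-(m)\le1-\hat p(0)+r$. Applying Proposition 2 to $T$ and to $-T$,

$$\big|\mathbb P[\hat p(0)\le\alpha]-\alpha\big|\le\delta+\mathbb E[r]/\delta+o(1)$$

for every small $\delta>0$. Let $J\to\infty$, then $h\to0$, and then $\delta\to0$. ∎

#### A.1.5 Proof of Proposition 3

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $x$ has independent entries, then

$$\operatorname{Var}G(x)\le\sum_j\mathbb E[(\nabla_jG(x))^2].\tag{5}$$

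Constants may now depend on $K$.

(i) Let $B_i=f_i-z_i$. Since $\mathbb EZ_i=0$, we have $Z_i-(f_i(g)-\mu_i)=-(B_i(g)-\mathbb EB_i(g))$. By (5) and Lemma 1(a), its $L^2$ norm is at most $2|c(f_i)|\le2K\rho_J$.

(ii) Let $W^o=T-\mathbb ET(g)$. The same argument applied to $T$, together with (i), gives

$$\|W(g)-W^o(g)\|_2\le C\rho_J\sqrt{v_J},\qquad\Big\|\sum_iX_i\{Z_i-f_i(g)+\mu_i\}\Big\|_1\le CN\rho_J.\tag{6}$$

By (5), $\|W^o(g)\|_2\le C\sqrt{v_J}$. The two estimation errors are $W(g)/\sum_iX_iZ_i$ and $W^o(g)/\sum_iX_i(f_i(g)-\mu_i)$, so the claim follows.

(iii) The laws of $W^o(g)/\sqrt{v_J}$ are tight. It suffices to argue along a subsequence on which they converge to a continuous distribution function $F$.

*The sign-change distribution.* Apply Lemma 2 to $T/\sqrt{v_J}$, with $u$ fixed. Part (a) and (5) give $\operatorname{Var}M(g)\to0$. Part (b) with $V=1$, together with (6), gives $\mathbb EM(g)\to\int u\,dF$. Now approximate indicators of half-lines by such functions $u$. Since $F$ is continuous, the distribution function of $W(\kappa g)/\sqrt{v_J}$ given the data converges to $F$ uniformly, in probability.

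*The effect of the alternative on the simulated statistics.* We have

$$W_b(x)=W(x)+(\beta-b)\sum_iX_iz_i(x),\qquad W^o_b(x)=W^o(x)+(\beta-b)\sum_iX_i(f_i(x)-\mu_i).$$

Since $\bar z_i=0$,

$$z_i(\kappa g)=\{f_i(\kappa g)-\bar f_i(g)\}-\{B_i(\kappa g)-\bar B_i(g)\}.$$

Given the data, the entries of $\kappa g$ are independent, so (5) applies conditionally. Using $\|X_i\nabla_jf_i(\kappa g)\|_2\le K^2\lambda_{ij}$ and Lemma 1(a), we obtain

$$\Big\|\sum_iX_i\{f_i(\kappa g)-\bar f_i(g)\}\Big\|_2\le K^2\sqrt{v_J},\qquad\|B_i(\kappa g)-\bar B_i(g)\|_2\le2K\rho_J.$$

Hence

$$\|W_b(\kappa g)-W(\kappa g)\|_1\le C|\beta-b|(\sqrt{v_J}+N\rho_J)=o(\sqrt{v_J}).$$

In the same way, $\|W_b^o(g')-W^o(g')\|_2\le K^2|\beta-b|\sqrt{v_J}=o(\sqrt{v_J})$. After scaling by $\sqrt{v_J}$, both simulated distribution functions therefore converge to $F$ uniformly, in probability.

*The observed statistics.* By (6), $W_b(g)-W_b^o(g)=o_p(\sqrt{v_J})$. Since $F$ is uniformly continuous, both p-values equal $1-F(W^o_b(g)/\sqrt{v_J})+o_p(1)$. ∎

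#### A.1.6 Proof of Proposition 4

Call two distinct units neighbors if their lists intersect. Each unit has at most $D=d\bar n$ neighbors.

We use the following normal approximation (Ross, 2011, Section 3). Let $\xi_i$ be mean-zero variables with a dependency graph of bounded degree, and let their sum have variance $V$. The Wasserstein distance between $\sum_i\xi_i/\sqrt V$ and $N(0,1)$ is at most

$$C\Big\{V^{-3/2}\sum_i\mathbb E|\xi_i|^3+V^{-1}\Big(\sum_i\mathbb E\xi_i^4\Big)^{1/2}\Big\},\tag{7}$$

where $C$ depends only on the degree. The laws of large numbers used below follow from Chebyshev's inequality.

**Part (i).** Under $P_t$ we have $e_i=\epsilon_i+tX_i/\sqrt N$, so $N^{-1/2}\sum_ie_iX_i$ converges in distribution to $N(t\|f\|^2,\|f\|^2)$. Given the data, the simulated statistic $N^{-1/2}\sum_ie_if(g'_{A_i})$ has variance $\|f\|^2+o_p(1)$, and it is asymptotically normal by (7). The claim follows.

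**Part (iii).** Let $r=f-\Pi f$. If $r=0$, reject at random with probability $\alpha$. Otherwise, note that

$$r=\sum_jQ_j\prod_{k<j}(I-Q_k)f$$

has the form in Proposition 1, and that $r\in L^4(H^d)$. Put $\xi_i=e_ir(g_{A_i})$. Let $\hat V$ be the sum of $\xi_i\xi_l$ over ordered pairs of equal or neighboring units. Reject when

$$\sum_i\xi_i>q_\alpha\max(\hat V,N^{0.9})^{1/2}.$$

Under a law in $\mathcal P_0$, condition on the errors and the latent variable. The event $\sum_i\epsilon_i^4\le4N$ has probability tending to one. On it, the $\xi_i$ have mean zero, and their third and fourth absolute moments sum to $O(N)$. Also, $\hat V$ has mean $V=\operatorname{Var}\sum_i\xi_i$ and variance $O(N)$.

If $V\ge N^{0.8}$, then (7) vanishes and $\hat V/V\to1$ in probability. If $V<N^{0.8}$, the rejection probability vanishes by Chebyshev's inequality. These bounds are uniform over $\mathcal P_0$, so the test is robust.

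Under $P_t$, we have $\hat V/N\to\|r\|^2$ in probability. Since $\langle f,r\rangle=\|r\|^2$, the statistic $N^{-1/2}\sum_i\xi_i$ converges in distribution to $N(t\|r\|^2,\|r\|^2)$. This gives the stated power.

**Part (ii).** The data are equivalent to $(e,g)$. Let $P_0$ be the law under which $e\sim N(0,I)$ is independent of $g\sim H^J$. Then

$$\Lambda_t:=\frac{dP_t}{dP_0}=\exp\Big(\frac t{\sqrt N}\sum_ie_iX_i-\frac{t^2}{2N}\sum_iX_i^2\Big).$$

We construct a law in $\mathcal P_0$ that imitates the component $\Pi f$ of this alternative.

*Step 1: one unit.* Let $\mathcal S$ be the orthogonal complement of $\{1,y\}$ in $L^2(H)$. It has finite codimension, so bounded functions are dense in it. The function $\Pi f$ has mean zero and lies in $(\operatorname{span}\{1\}\oplus\mathcal S)^{\otimes d}$. It can therefore be approximated arbitrarily well in $L^2$ by a finite sum

$$\tilde f(x)=\sum_l\gamma_l\prod_{j\in E_l}\psi_{lj}(x_j),\qquad E_l\ne\emptyset,\quad\psi_{lj}\in\mathcal S,\quad|\psi_{lj}|\le\tfrac12 .$$

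Let $\Gamma=1+\sum_l|\gamma_l|$. We claim that, for $|s|\le1/\Gamma$, the density $1+s\tilde f$ is a mixture of product densities allowed in $\mathcal P_0$.

To see this, choose $l$ with probability $|s\gamma_l|$, and use $H^d$ with the remaining probability. Given $l$, draw signs $(\sigma_j)_{j\in E_l}$ uniformly among those with product $\operatorname{sign}(s\gamma_l)$. Then use the density $\prod_{j\in E_l}(1+\sigma_j\psi_{lj})$. Each factor is a probability density with mean zero and values in $[1/2,3/2]$. Every nonempty proper subproduct of the signs has mean zero, so the mixture has density $1+s\tilde f$.

*Step 2: overlapping units.* Let $\tau(y)$ be $y$ truncated to $[-k,k]$. Put

$$p=\frac{tk\Gamma}{\sqrt N},\qquad\zeta_i=\frac t{\sqrt N}\,\tau(e_i)\tilde f(g_{A_i}),$$

so that $|\zeta_i|\le p$. Take $N$ large enough that $p<1$. Draw $e\sim N(0,I)$ and, independently, mark each unit with probability $p$. Let $\mathcal I$ be the set of marked units with no marked neighbor. Given $e$ and $\mathcal I$, draw $g$ with density $\prod_{i\in\mathcal I}(1+\zeta_i/p)$ relative to $H^J$.

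The lists of the units in $\mathcal I$ are disjoint, so Step 1 shows that the resulting law $\tilde P$ belongs to $\mathcal P_0$. Its density with respect to $P_0$ is

$$\tilde\Lambda=\sum_{S\subseteq\{1,\dots,N\}}\pi_S\prod_{i\in S}\zeta_i,\qquad\pi_S=\frac{\mathbb P[S\subseteq\mathcal I]}{p^{|S|}}\in[0,1].$$

If $S$ contains no pair of neighbors, then $\pi_S\ge1-D|S|p$. Under $P_0$, the products $\prod_{i\in S}\zeta_i$ are orthogonal for distinct $S$. This is because the $\tau(e_i)$ are independent, have mean zero, and are independent of $g$. Hence

$$\mathbb E_{P_0}\Big[\tilde\Lambda-\prod_i(1+\zeta_i)\Big]^2\le\sum_Sp^{2|S|}(1-\pi_S)\le(NDp^4+NDp^3)(1+p^2)^N\to0,$$

since $Np^2$ is constant. The first term accounts for sets that contain a pair of neighbors, and the second for all other sets.

*Step 3: the power bound.* We have $\log\prod_i(1+\zeta_i)=\sum_i\zeta_i-\frac12\sum_i\zeta_i^2+o(1)$. By (7) and the Cramér–Wold device, under $P_0$,

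$$(\Lambda_t,\tilde\Lambda)\overset d\to(\ell_1,\ell_2),\qquad\ell_q=\exp\big(G_q-\tfrac12\operatorname{Var}G_q\big).$$

Here $(G_1,G_2)$ is centered normal, and $G_1-G_2$ has variance

$$s^2=t^2\,\mathbb E_{P_0}\big[e_1f(g_{A_1})-\tau(e_1)\tilde f(g_{A_1})\big]^2 .$$

For any test and any $\nu\ge0$,

$$\mathbb E_{P_t}\varphi_N\le\nu\,\mathbb E_{\tilde P}\varphi_N+\mathbb E_{P_0}(\Lambda_t-\nu\tilde\Lambda)_+ .$$

The variables $\Lambda_t$ are uniformly integrable, because they and their limit have mean one. A robust sequence therefore has limiting power at most $\nu\alpha+\mathbb E(\ell_1-\nu\ell_2)_+$.

By the Neyman–Pearson lemma, the minimum of this expression over $\nu$ is the power of the best level-$\alpha$ test of $\ell_2$ against $\ell_1$. These are two normal shifts at distance $s$, so that power is $\Phi(s-q_\alpha)$. Letting $k\to\infty$ and $\tilde f\to\Pi f$ gives $s\to t\|f-\Pi f\|$. ∎

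#### A.1.7 Proof of Corollary 2

Let $h_k$ be the orthonormal Hermite polynomials. Their addition formula is

$$h_k(\lambda'x)=\sum_{\nu_1+\dots+\nu_d=k}\binom{k}{\nu}^{1/2}\prod_j\lambda_j^{\nu_j}h_{\nu_j}(x_j).$$

The projection $\Pi$ keeps exactly the terms in which no $\nu_j$ equals one. Their squared coefficients sum to $p_k$, and $p_1=0$. This gives the formula for $\pi$.

Let $\bar\lambda=\max_j|\lambda_j|$. For $k\ge2$,

$$\bar\lambda^{2k}\le p_k\le(k-1)\bar\lambda^2 .$$

The lower bound counts the event that every draw equals the most likely index. The upper bound holds because the first draw must be repeated. Some $\phi_k$ with $k\ge2$ is nonzero, so $\pi>0$, and $\pi\to0$ implies $\bar\lambda\to0$. The converse follows by dominated convergence. ∎

### A.2 Examples of formulas

**Functions of shift-share indices.** Let $f_i(x)=\phi_i(\sum_j\ell_{ij}x_j)$ with $\ell_{ij}\in\mathbb R^q$ and $q$ fixed. Let $\lambda_{ij}$ be the sum of the absolute entries of $\ell_{ij}$, normalized so that $\sum_j\lambda_{ij}^2\le1$. Suppose that the partial derivatives of $\phi_i$ of orders one to four are bounded by $K$. By the chain rule,

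$$a_j(f_i)\le K\lambda_{ij},\qquad c_j(f_i)\le K\lambda_{ij}\Big(\lambda_{ij}+\sum_k\lambda_{ik}^3\Big).$$

So we can take $\rho_J=2\max_{ij}\lambda_{ij}$.

The same conclusion holds, with a larger $K$, if these derivatives are bounded by $K(1+|y|)^r$ for some $r\ge1$ and the shocks have bounded moments of order $10r$. Indeed, the shocks are martingale differences under Assumption 1. Burkholder's inequality then bounds the $L^{10r}$ norm of each index, uniformly in $\theta$. This covers polynomials, including the one in Remark 1.

**Interactions of distinct shocks.** If $f_i$ is affine in each shock separately, then $c_j(f_i)=0$, and (3) gives $z_i=f_i-f_i(0)$. No bound on the number of shocks per unit, from above or below, is imposed by the curvature condition.

**A non-normal limit.** Let $f_i(x)=(J^{-1/2}\sum_jx_j)^2$ and $\epsilon_i=1$ for all $i$, with bounded, nondegenerate iid shocks that satisfy Assumption 1. Assumption 2 holds with $\lambda_{ij}=J^{-1/2}$ and $\Delta_J=O(J^{-1/2})$. The statistic $T(g)/\sqrt{v_J}$ converges to a multiple of a $\chi^2_1$ variable, so it is not asymptotically normal. Corollary 1 still applies, as does Proposition 3(iii) when the treatments have bounded fourth moments.
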